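\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,float}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\Vote}{\textnormal{\textsc{Vote}}}
\newcommand{\Find}{\textnormal{\textsc{FindBiased}}}
\newcommand{\Main}{\textnormal{\textsc{WindowClustering}}}

\title{A Short Proof for Query-Efficient Clustering with a Faulty Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clustering with a faulty oracle, $n$ items lie in $k$ hidden clusters. We may ask whether two items share a cluster, and each answer is right with probability $\frac12+\frac\delta2$. Peng and Zhang [COLT 2021] proved that all clusters of size $\Omega(k^4\log n/\delta^2)$ can be recovered in polynomial time with $O(nk\log n/\delta^2+k^{10}\log^2 n/\delta^4)$ queries. Their proof and its later strengthenings rest on exact recovery theorems for the stochastic block model.

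We give a short, self-contained proof of their theorem, with $k^7$ in place of $k^{10}$. It uses only Hoeffding's inequality and elementary linear algebra, and it treats balanced and unbalanced instances alike.
\end{abstract}

\section{Introduction}

We revisit the problem of learning a partition from noisy pairwise comparisons, in the model of \citet{MS17}.

\paragraph{Model} The set $V=[n]$ is partitioned into unknown nonempty clusters $V_1,\dots,V_k$. A query on two distinct vertices $u,v$ returns a sign $A_{uv}=A_{vu}\in\{\pm1\}$. The correct sign is $+1$ if $u,v$ share a cluster and $-1$ otherwise. Independently for each pair, the returned sign is correct with probability $\frac12+\frac\delta2$, where $\delta\in(0,1)$ is the \emph{bias}. The noise is persistent, so asking about a pair again gives nothing new. As in \citet{PZ21}, the algorithm is given $k$ and $\delta$.

\paragraph{Motivations} The model describes crowdsourced entity resolution, where every comparison costs money and may be wrong, and the prediction of signed edges in social networks. Querying all pairs would reveal a graph drawn from the stochastic block model (SBM). The aim is to find the clusters while seeing little of that graph.

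\paragraph{State-of-the-art} \citet{MS17} showed that $\Omega(nk/\delta^2)$ queries are necessary, and that $O(nk\log n/\delta^2)$ suffice to find the large clusters if running time is ignored. Their polynomial time algorithm, and that of \citet{LMT20} for $k=2$, need many more queries when $\delta$ is small. \citet{PZ21} obtained a polynomial time algorithm that is nearly query-optimal for every constant $k$, over the whole range of $\delta$. Later, \citet{XH22} improved the leading term, \citet{DMT22} allowed semi-random noise, \citet{MPZ23} allowed very many small clusters, and \citet{ZC23} improved the dependence on $k$. See Table~\ref{tb:comparison}.

\subsection{Our results}

Our main contribution is a simple proof of the following theorem. With $k^{10}$ in place of $k^7$, it is Theorem~1 of \citet{PZ21}.

\begin{theorem}\label{thm:main}
There are an absolute constant $c$ and a polynomial time algorithm \Main{} with the following guarantee. With probability $1-o_n(1)$, every set it outputs is a cluster, and it outputs every cluster of size at least $\frac{ck^4\log n}{\delta^2}$. It always makes $O(\frac{nk\log n}{\delta^2}+\frac{k^7\log^2 n}{\delta^4})$ queries.
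\end{theorem}

The failure probability is at most $2/\log n+2/n$, uniformly in $k$ and $\delta$. The whole proof is in Sections~\ref{sec:sub} and~\ref{sec:final} and Appendix~\ref{app:prelim}. Section~\ref{sec:sharp}, which is not needed for Theorem~\ref{thm:main}, changes the parameters and one line of the algorithm to get sharper bounds.

\begin{theorem}\label{thm:sharp}
There is a deterministic polynomial time algorithm that makes $O(\frac{nk\log n}{\delta^2}+\frac{k^3(k+\log n)^2}{\delta^4})$ queries and, with probability at least $1-3/n$, recovers all clusters of size $\Omega(\frac{k^2(k+\log n)}{\delta^2})$.
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|}
\hline
\textbf{query complexity} & \textbf{cluster size} & \textbf{reference}\\ \hline
$\frac{nk\log n}{\delta^2}+\frac{k^{10}\log^2n}{\delta^4}$ & $\frac{k^4\log n}{\delta^2}$ & \citet{PZ21}\\ \hline
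$\frac{n(k+\log n)}{\delta^2}+\frac{k^{8}\log^3n}{\delta^4}$ & $\frac{k^4\log n}{\delta^2}$ & \citet{XH22}\\ \hline
$\frac{nk\log n}{\delta^2}+\frac{k^{9}\log k\log^2n}{\delta^{12}}$ & $\frac{k^4\log n}{\delta^6}$ & \citet{DMT22}\\ \hline
$\frac{nk\log n}{\delta^2}+\frac{k^{5}\log^2n}{\delta^4}$ & $\frac{k^2\log n}{\delta^2}$ & \citet{ZC23}\\ \hline\hline
$\frac{nk\log n}{\delta^2}+\frac{k^{7}\log^2n}{\delta^4}$ & $\frac{k^4\log n}{\delta^2}$ & \textbf{Theorem~\ref{thm:main}}\\ \hline
$\frac{nk\log n}{\delta^2}+\frac{k^{3}(k+\log n)^2}{\delta^4}$ & $\frac{k^2(k+\log n)}{\delta^2}$ & \textbf{Theorem~\ref{thm:sharp}}\\ \hline
\end{tabular}
\caption{Polynomial time algorithms for general instances, with constant factors omitted. The leading term of Xia and Huang is better than ours. So is the size threshold of Zurek and Chen when $k\gg\log n$.}
\label{tb:comparison}
\end{table}

\subsection{Discussion of previous proofs and an overview of ours}

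The algorithms above, and ours, follow the plan of \citet{MS17}:
\begin{enumerate}
\item query all pairs in a small set $T$;
\item find $\Theta(\log n/\delta^2)$ vertices of $T$ that lie wholly or mostly in one cluster;
\item let these vertices identify their cluster by majority vote, remove it, and repeat.
\end{enumerate}
The difficulty is in Step~2. \citet{PZ21} use the exact recovery theorem of \citet{Vu18}, which they can apply only to nearly balanced instances. They therefore prove that an unbalanced instance has a gap in its cluster sizes and filter out the small clusters by degree. As the position of the gap is unknown, they try every position and test the results. \citet{XH22} keep this structure.

Two later papers remove the gap by proving stronger exact recovery theorems. \citet{MPZ23} refine Vu's analysis, using a four-way random split, an estimate of the largest cluster size, and tests of candidate sets. \citet{ZC23} obtain a simpler reduction to the SBM. However, their SBM theorem requires a leave-one-out analysis of a semidefinite program and new eigenvalue perturbation bounds.

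\paragraph{Our approach.} We never cluster $T$. Two observations replace the machinery above.

The first is a count. Take the best rank-$k$ approximation of the matrix of answers on $T$, where $|T|=t$. Whatever the cluster sizes, only $O(kt/\delta^2)$ of its entries have the wrong sign, while at least $t^2/k$ entries ought to be positive. So if we cut the positive entries of each row into blocks, almost every block lies mostly in one cluster. We pick a block at random and do not need to test it.

The second deals with persistent noise. The chosen block depends on the answers inside $T$, so we let it vote only on vertices outside $T$, and we set $T$ aside. We always take $T$ to be the \emph{smallest} remaining vertices in the order of $[n]$. The vote then finds the \emph{largest} vertices of a cluster. The last few of these form a set determined by the hidden partition alone, so they can vote on all of $V$ with no problem of dependence.

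\paragraph{Sources of the ideas.} The closest earlier arguments are those of \citet{DMT22} and \citet{CFR15}. The former already observe that an approximate clustering of $T$ is enough. They compute one by rounding a semidefinite program, and their powers of $1/\delta$ are too large to give Theorem~\ref{thm:main}. The latter, for clusters of equal size, use a Frobenius norm bound to read an approximate cluster from a column of a spectral projector, and then repair it by voting.

Our bound on the rank-$k$ approximation is standard in spectral clustering \citep{McS01,KV09}, and low-rank approximation was used to predict signs by \citet{HCD12}. Lemma~\ref{lem:vote} is the usual voting lemma \citep{MS17,PZ21}, which we prove again. Setting the samples aside until a final clean-up appears in \citet{XH22}, and a second vote also appears in \citet{MPZ23}. What we add is the block count and the use of the order of $[n]$.

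\section{Two Subroutines}\label{sec:sub}

Logarithms are natural, and $n\ge3$. We put $A_{uu}=\delta$, which costs no query. Then $M:=\E[A]$ has $M_{uv}=\delta$ if $u,v$ share a cluster and $M_{uv}=-\delta$ otherwise. We write $A_T$ and $M_T$ for the restrictions to $T\times T$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The two parameters are
\[
\ell=\left\lceil\frac{24\log n}{\delta^2}\right\rceil,\qquad t=130k^3\ell .
\]

\begin{definition}
For a cluster $C$, a set $B\subseteq V$ is \emph{$C$-biased} if $|B|=\ell$ and $|B\cap C|\ge\frac34\ell$.
\end{definition}

\subsection{Voting with a biased set}

For $W,B\subseteq V$, the first subroutine makes at most $|W||B|$ queries and returns
\[
\Vote(W,B):=\Big\{v\in W:\ \sum_{w\in B}A_{vw}>0\Big\}.
\]

\begin{lemma}\label{lem:vote}
Fix $W\subseteq V$ and a $C$-biased set $B$. With probability at least $1-n^{-2}$, we have $\Vote(W,B)=W\cap C$.
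\end{lemma}

\begin{proof}
For each $v$, the sum has $\ell$ independent terms in $[-1,1]$. Its mean is at least $\delta\ell/2$ if $v\in C$, and at most $-\delta\ell/2$ otherwise. By Hoeffding's inequality (Theorem~\ref{thm:hoeffding}), $v$ is misclassified with probability at most $e^{-\delta^2\ell/8}\le n^{-3}$. Take a union bound over $v\in W$.
\end{proof}

\subsection{Finding a biased set}

\begin{algorithm}[H]
\caption{$\Find(T)$: find a biased subset of a set $T$ of $t$ vertices}\label{alg:find}
\begin{algorithmic}[1]
\STATE Query all pairs in $T$
\STATE\label{ln:svd} Compute a matrix $\widehat A$ of rank at most $k$ that minimizes $\|A_T-\widehat A\|$, up to additive error $1$
\STATE For each $u\in T$, cut $\{v\in T:\widehat A_{uv}>0\}$ into disjoint \emph{blocks} of size $\ell$, dropping fewer than $\ell$ leftover vertices; list the blocks of all rows, with multiplicity
\STATE\label{ln:pick} Return a uniformly random block of the list (or any $\ell$ vertices of $T$ if the list is empty)
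\end{algorithmic}
\end{algorithm}

Line~\ref{ln:svd} is a truncated singular value decomposition. The additive error lets us compute it with finite precision, in polynomial time.

\begin{lemma}\label{lem:find}
Fix $T\subseteq V$ with $|T|=t$. With probability at least $1-\frac{2}{k\log n}$, the set $\Find(T)$ is $C$-biased for some cluster $C$.
\end{lemma}

\begin{proof}
Except with probability $e^{-t}\le\frac1{k\log n}$, we have $\|A_T-M_T\|\le8\sqrt t$ (Lemma~\ref{lem:norm}). Assume that this holds. The matrix $M_T$ has at most $k$ distinct rows, so it has rank at most $k$ and competes in the minimization of Line~\ref{ln:svd}. Hence
\[
\|\widehat A-M_T\|\le\|\widehat A-A_T\|+\|A_T-M_T\|\le2\|A_T-M_T\|+1\le17\sqrt t .
\]
Call an entry $(u,v)\in T\times T$ \emph{wrong} if $\widehat A_{uv}M_{uv}\le0$, and let $m$ be the number of wrong entries. At a wrong entry, $|\widehat A_{uv}-M_{uv}|\ge\delta$. Since $\widehat A-M_T$ has rank at most $2k$,
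\begin{equation}\label{eq:wrong}
m\delta^2\le\|\widehat A-M_T\|_F^2\le2k\|\widehat A-M_T\|^2\le600kt .
\end{equation}
In particular, $m/\ell\le25kt/\log n$.

By Cauchy--Schwarz, $M_T$ has $\sum_i|T\cap V_i|^2\ge t^2/k$ positive entries. So $\widehat A$ has at least $t^2/k-m$ positive entries. Each row drops fewer than $\ell$ of them, and therefore
\begin{equation}\label{eq:blocks}
\#\text{blocks}\ \ge\ \frac{t^2/k-m}{\ell}-t .
\end{equation}
This is at least $(130k^2-25k-1)t\ge100k^2t$.

If a block from row $u$ is not biased towards the cluster of $u$, then it occupies more than $\ell/4$ wrong entries of that row. Different blocks occupy different entries, so there are at most $4m/\ell\le100kt/\log n$ such blocks. We pick one of them with probability at most $\frac1{k\log n}$.
\end{proof}

\section{The Final Algorithm}\label{sec:final}

For a set $X\subseteq[n]$ with $|X|\ge\ell$, let $\last(X)$ consist of its $\ell$ largest elements.

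\begin{algorithm}[H]
\caption{$\Main(V,k,\delta)$: recover all large clusters}\label{alg:main}
\begin{algorithmic}[1]
\STATE $U\gets V$
\FOR{$i=1,\dots,k$, stopping early if $|U|<t$,}
\STATE Let the \emph{window} $T_i$ consist of the $t$ smallest elements of $U$
\STATE $B_i\gets\Find(T_i)$
\STATE $X_i\gets\Vote(U\setminus T_i,B_i)$
\STATE $U\gets U\setminus(T_i\cup X_i)$
\ENDFOR
\STATE\label{ln:out} For each $X_i$ with $|X_i|\ge\ell$, output $\Vote(V,\last(X_i))$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm runs in polynomial time, and the number of queries is at most
\[
2kn\ell+kt^2=O\Big(\frac{nk\log n}{\delta^2}+\frac{k^7\log^2n}{\delta^4}\Big).
\]

Let $U_i$ be the value of $U$ at the start of round $i$. Say that round $i$ \emph{catches} the cluster $C$ if $B_i$ is $C$-biased and $X_i=(U_i\setminus T_i)\cap C$. Consider two events:
\begin{itemize}
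\item[(a)] every round that is executed catches a cluster;
\item[(b)] $\Vote(V,\last(C))=C$ for every cluster $C$ with $|C|\ge\ell$.
\end{itemize}

\emph{Both events are likely.} Every query made in a round has an endpoint in that round's window, and the window then leaves $U$. So no pair inside $U_i$ has been queried before round $i$. In round $i$, \Find{} reads only pairs inside $T_i$, and \Vote{} reads only pairs between $T_i$ and $U_i\setminus T_i$. Thus, conditioned on everything that precedes either call, its arguments are fixed and the answers it reads have their original distribution. By Lemmas~\ref{lem:find} and~\ref{lem:vote}, event (a) fails with probability at most $k(\frac2{k\log n}+n^{-2})$.

The sets $\last(C)$ do not depend on any answers. By Lemma~\ref{lem:vote}, event (b) fails with probability at most $kn^{-2}$. As $k\le n$, a union bound shows that both events hold with probability at least $1-2/\log n-2/n$. Assume from now on that they do.

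\emph{Every output is a cluster.} If round $i$ catches $C$, then $C$ meets $U$ before the round, because $B_i\subseteq U_i$, and is disjoint from $U$ after it. So different rounds catch different clusters, and
\begin{equation}\label{eq:lost}
C\setminus X_i\subseteq T_1\cup\dots\cup T_i .
\end{equation}
Every vertex of these windows is smaller than every vertex of $X_i$. Hence $\last(X_i)=\last(C)$ whenever $|X_i|\ge\ell$, and by (b), Line~\ref{ln:out} then outputs exactly $C$.

\emph{Every large cluster is output.} The loop ends with $|U|<t$, since $k$ full rounds would catch all the clusters and leave $U$ empty. A cluster that is never caught lies in the union of the windows and the final $U$, so it has fewer than $(k+1)t$ vertices. Therefore any cluster $C$ with $|C|\ge(k+1)t$ is caught in some round $i$. By \eqref{eq:lost}, $|X_i|\ge|C|-kt\ge\ell$, so $C$ is output. Finally, $(k+1)t=O(k^4\log n/\delta^2)$.
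\end{proof}

\section{A Better Dependency on the Number of Clusters}\label{sec:sharp}

A random block is likely to be biased only if most blocks are. If we choose the heaviest block instead, then one very good block is enough, and the window can be smaller. This is the heaviest-subgraph rule of \citet{MS17}, applied to a list of polynomial length.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Use the parameters $\ell=\lceil512\log n/\delta^2\rceil$ and $t=k(\ell+\lceil13000k/\delta^2\rceil)$. In Line~\ref{ln:pick} of \Find, return a block $B$ that maximizes
\[
w(B):=\frac1{\delta\ell^2}\sum_{u,v\in B}A_{uv}.
\]
We show that for a fixed $T$, this block is biased with probability at least $1-n^{-2}$.

For a fixed $\ell$-subset $B$ of $T$, we have $\E[w(B)]=2q(B)-1$, where $q(B):=\sum_i(|B\cap V_i|/\ell)^2$. Apply \eqref{eq:form} below with $x=\mathbf 1_B/\sqrt\ell$ and $\lambda=\delta\ell/8$. It shows that $w(B)$ is within $\frac18$ of its mean, except with probability $2e^{-\delta^2\ell^2/256}\le2n^{-2\ell}$. There are at most $n^\ell$ such subsets. So with probability at least $1-2n^{-\ell}-e^{-t}\ge1-n^{-2}$, this estimate holds for all of them, and $\|A_T-M_T\|\le8\sqrt t$.

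In that case \eqref{eq:wrong} and \eqref{eq:blocks} hold, as their proofs did not use the values of $t$ and $\ell$. The blocks then occupy at least $t^2/k-t\ell-m\ge12400kt/\delta^2>20m$ entries. So in some block $B^*$, at most a $\frac1{20}$ fraction of the entries are wrong, which gives $q(B^*)\ge0.95^2$. The returned block $B$ has $w(B)\ge w(B^*)$, and hence
\[
\max_i\frac{|B\cap V_i|}{\ell}\ \ge\ q(B)\ \ge\ q(B^*)-\frac18\ >\ \frac34 .
\]

Lemma~\ref{lem:vote} remains true for the larger $\ell$, so the argument of Section~\ref{sec:final} applies unchanged. It gives failure probability at most $3kn^{-2}\le3/n$, size threshold $(k+1)t$, and at most $2kn\ell+kt^2$ queries. These are the stated bounds.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cole et~al.(2015)]{CFR15}
S.~Cole, S.~Friedland, and L.~Reyzin.
A simple spectral algorithm for recovering planted partitions.
arXiv:1503.00423, 2015.

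\bibitem[Del~Pia et~al.(2022)]{DMT22}
A.~Del~Pia, M.~Ma, and C.~Tzamos.
Clustering with queries under semi-random noise.
In \emph{COLT}, 2022. arXiv:2206.04583.

\bibitem[Hoeffding(1963)]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Hsieh et~al.(2012)]{HCD12}
C.-J.~Hsieh, K.-Y.~Chiang, and I.~S.~Dhillon.
Low rank modeling of signed networks.
In \emph{KDD}, 2012.

\bibitem[Kannan and Vempala(2009)]{KV09}
R.~Kannan and S.~Vempala.
Spectral algorithms.
\emph{Foundations and Trends in Theoretical Computer Science}, 4(3--4):157--288, 2009.

\bibitem[Larsen et~al.(2020)]{LMT20}
K.~G.~Larsen, M.~Mitzenmacher, and C.~E.~Tsourakakis.
Clustering with a faulty oracle.
In \emph{WWW}, pages 2831--2834, 2020.

\bibitem[Mazumdar and Saha(2017)]{MS17}
A.~Mazumdar and B.~Saha.
Clustering with noisy queries.
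In \emph{NIPS}, pages 5788--5799, 2017.

\bibitem[McSherry(2001)]{McS01}
F.~McSherry.
Spectral partitioning of random graphs.
In \emph{FOCS}, 2001.

\bibitem[Mukherjee et~al.(2023)]{MPZ23}
C.~S.~Mukherjee, P.~Peng, and J.~Zhang.
Recovering unbalanced communities in the stochastic block model with application to clustering with a faulty oracle.
In \emph{NeurIPS}, 2023. arXiv:2202.08522.

\bibitem[Peng and Zhang(2021)]{PZ21}
P.~Peng and J.~Zhang.
Towards a query-optimal and time-efficient algorithm for clustering with a faulty oracle.
In \emph{COLT}, PMLR 134:3662--3680, 2021. arXiv:2106.10374.

\bibitem[Vershynin(2018)]{Ver18}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem[Vu(2018)]{Vu18}
V.~Vu.
A simple SVD algorithm for finding hidden partitions.
\emph{Combinatorics, Probability and Computing}, 27(1):124--140, 2018.

\bibitem[Xia and Huang(2022)]{XH22}
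J.~Xia and Z.~Huang.
Optimal clustering with noisy queries via multi-armed bandit.
In \emph{ICML}, 2022. arXiv:2207.05376.

\bibitem[Zurek and Chen(2023)]{ZC23}
M.~Zurek and Y.~Chen.
Gap-free clustering: Sensitivity and robustness of SDP.
arXiv:2308.15642, 2023.

\end{thebibliography}

\appendix
\section{Preliminaries}\label{app:prelim}

The following is the only probabilistic result that we quote.

\begin{theorem}[\citealp{Hoe63}]\label{thm:hoeffding}
Let $Z$ be a finite sum of independent random variables $Z_j$ with $|Z_j|\le a_j$, and let $s>0$ satisfy $\sum_ja_j^2\le s$. For every $\lambda>0$, each of $\Pr[Z\ge\E[Z]+\lambda]$ and $\Pr[Z\le\E[Z]-\lambda]$ is at most $e^{-\lambda^2/(2s)}$.
\end{theorem}

It bounds the norm of the noise by the textbook net argument \citep[Section~4.4]{Ver18}, which we include with explicit constants.

\begin{lemma}\label{lem:norm}
For any fixed set $T\subseteq V$ of $t\ge1$ vertices, $\|A_T-M_T\|\le8\sqrt t$ with probability at least $1-e^{-t}$.
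\end{lemma}

\begin{proof}
The matrix $N=A_T-M_T$ is symmetric and has zero diagonal. For a unit vector $x$, we have $x^\top Nx=\sum_{u<v}2x_ux_v(A_{uv}-\E[A_{uv}])$ and $\sum_{u<v}(2x_ux_v)^2\le2$. By Theorem~\ref{thm:hoeffding},
\begin{equation}\label{eq:form}
\Pr\big[|x^\top Nx|\ge\lambda\big]\le2e^{-\lambda^2/4}.
\end{equation}
Let $S$ be a maximal set of unit vectors at pairwise distance more than $\frac14$. The balls of radius $\frac18$ around them are disjoint and lie in a ball of radius $\frac98$, so $|S|\le9^t$. Choose a unit vector $y$ with $|y^\top Ny|=\|N\|$, and $x\in S$ within distance $\frac14$ of $y$. Then $|y^\top Ny-x^\top Nx|\le\frac12\|N\|$, so $\|N\|\le2\max_{x\in S}|x^\top Nx|$. By \eqref{eq:form} with $\lambda=4\sqrt t$, the right side exceeds $8\sqrt t$ with probability at most $2\cdot9^te^{-4t}\le e^{-t}$.
\end{proof}

\end{document}
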